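# VarGrad or Chaos: The Training Dynamics of Convex Dispersion Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The VarGrad estimator for variational inference differentiates the empirical variance of the log importance ratios of a batch of detached samples. We ask what training can do when the variance is replaced by another convex measure of dispersion. For losses of subexponential growth and any fixed batch size, we prove a dichotomy. Either the loss is a multiple of the variance, and mean training is gradient descent on the KL divergence, or its dynamics are universal. In the second case, fitting $d$ mean parameters of a Gaussian to a suitable smooth posterior produces a return map arbitrarily close to any prescribed orientation-preserving diffeomorphism of $\mathbb R^{d-1}$. Attracting cycles therefore occur with two parameters, and chaos with three. For Lipschitz losses, such as the standard deviation and the Huber loss, the rescaled mean update can approximate any smooth vector field. Neither convexity nor the growth condition can be dropped.

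## 1 Introduction

Many gradient estimators are implemented by writing down a surrogate loss and stopping the gradient through the samples. The resulting update need not be the gradient of any function, because the sampling distribution moves with the parameters.

We study this issue in variational inference (VI), where a distribution $q_\phi(z)$ is fitted to a posterior $p(z\mid x)$. Richter et al. (2020) showed that the leave-one-out score function estimator of Salimans and Knowles (2014) and Kool et al. (2019) arises from one particular surrogate: half the empirical variance of $\log q_\phi(z)-\log p(x,z)$. They named the estimator *VarGrad*.

The idea behind this surrogate is that the log-ratio is constant exactly when $q_\phi$ is the posterior. The same reasoning supports the standard deviation, the mean absolute deviation, or a Huber loss. Each is convex, ignores the normalising constant, and changes one line of the algorithm. In this paper, we ask which training dynamics these substitutes can produce. One might expect each of them to decrease some divergence of its own.

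We first identify an obstruction to descent, which we call a *vortex*. We show that the variance is the only convex loss of subexponential growth without one. This is stronger than showing that the other updates are not gradients, since a non-gradient field may still be a gradient multiplied by a positive function.

We then show that a single vortex generates universal dynamics. The models involved have a standard normal prior, a smooth bounded log-likelihood, and a Gaussian variational family with fixed diagonal covariance. Section 6 gives examples that mark the limits of the result.

## 2 Background

In this section, we fix notation and recall VarGrad. Fix a batch size $S\ge2$, draw $z^{(1)},\dots,z^{(S)}$ independently from $q_\phi$, and set
$$
f_\phi(z)=\log\frac{q_\phi(z)}{p(x,z)},\qquad 
\mathcal V(y)=\frac1{2(S-1)}\sum_{s=1}^S(y_s-\bar y)^2 ,
$$
where $\bar y$ is the average of $y\in\mathbb R^S$.

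The log-variance loss with reference distribution $r$ is $\mathcal L_r=\frac12\operatorname{Var}_r(f_\phi)$. Proposition 1 of Richter et al. (2020) states that
$$
\nabla_\phi\mathcal L_r\big|_{r=q_\phi}=\nabla_\phi\,\mathrm{KL}\big(q_\phi\,\|\,p(\cdot\mid x)\big).\tag{1}
$$
VarGrad is the gradient of $\mathcal V(f_\phi(z^{(1)}),\dots,f_\phi(z^{(S)}))$ with the samples held fixed, and is unbiased for (1). The KL divergence strictly decreases along every non-stationary trajectory of its mean dynamics, so these dynamics have no cycles.

## 3 Dispersion Losses and their Connection to VarGrad

In this section, we define the substitutes for the variance (Section 3.1) and the obstruction to descent (Section 3.2).

### 3.1 Dispersion Losses

**Definition 1.** A *dispersion loss* is a non-constant convex function $\ell:\mathbb R^S\to\mathbb R$, symmetric in its arguments, with $\ell(0)=0$ and $\ell(y+c\mathbf 1)=\ell(y)$ for all $c\in\mathbb R$. It is *subexponential* if $\log(1+\ell(y))=o(|y|)$ as $|y|\to\infty$.

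Examples include $\sqrt{\mathcal V}$, the central moments $\sum_s|y_s-\bar y|^\beta$ with $\beta\ge1$, and sums of Huber functions of $y_s-\bar y$ or of $y_r-y_s$. Differentiating $\ell$ with detached samples gives
$$
\widehat g_\ell(\phi)=\sum_{s=1}^S\partial_s\ell\big(f_\phi(z^{(1)}),\dots,f_\phi(z^{(S)})\big)\,\nabla_\phi\log q_\phi(z^{(s)}).
$$
We write $G_\ell=\mathbb E\,\widehat g_\ell$ and call $\dot\phi=-G_\ell(\phi)$ the *training flow*. VarGrad is the case $\ell=\mathcal V$. In the models we construct, the log-ratios have a density, so $\widehat g_\ell$ is defined almost surely even if $\ell$ has kinks.

**Remark 1.** A dispersion loss is necessarily subexponential if its expectation is finite whenever $q_\phi$ and the posterior are univariate Gaussians (Appendix A.1).

### 3.2 Vortices

Let $\ell$ be $C^1$, let $\mu$ be a compactly supported probability measure on $\mathbb R$, and let $Y_1,\dots,Y_S$ be independent with law $\mu$. Define
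$$
u_\mu(a)=\mathbb E\,\partial_1\ell(a,Y_2,\dots,Y_S),\qquad
w_\mu(a,b)=\frac{S-1}{S}\,\mathbb E\,(\partial_1-\partial_2)\ell(a,b,Y_3,\dots,Y_S).
$$
We write $u_\mu(\nu)$ and $w_\mu(\nu,\tilde\nu)$ for their integrals against signed measures. The kernel $w_\mu$ is antisymmetric.

To interpret these kernels, take $\mu$ to be the law of $f_\phi$, and let $\nu_j=\mathbb E_{q_\phi}[\partial_{\phi_j}\log q_\phi\;\delta_{f_\phi}]$, a measure of total mass zero. If $\ell$ is smooth and differentiation under the expectation is allowed, then
$$
G_{\ell,j}=S\,u_\mu(\nu_j),\qquad 
\partial_{\phi_i}G_{\ell,j}-\partial_{\phi_j}G_{\ell,i}=S^2\,w_\mu(\nu_j,\nu_i).\tag{2}
$$
Indeed, every term of the Jacobian is symmetric in $i,j$, except for those in which the derivative of the sampling density and the score in $\widehat g_\ell$ belong to different samples.

**Definition 2.** A *$k$-vortex* of $\ell$ consists of a compactly supported probability measure $\mu$ and compactly supported signed measures $\nu_0,\dots,\nu_{2k}$ of total mass zero such that
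$$
\begin{pmatrix}0&\mathbf u^{\top}\\-\mathbf u&\mathbf w\end{pmatrix},
\qquad \mathbf u_i=u_\mu(\nu_i),\quad \mathbf w_{ij}=w_\mu(\nu_i,\nu_j),\tag{3}
$$
is invertible.

Equivalently, after an invertible linear change of the $\nu_j$, we have $u_\mu(\nu_0)=1$, $u_\mu(\nu_j)=0$ for $j\ge1$, and $(\mathbf w_{ij})_{i,j\ge1}$ is invertible. By (2), a vortex describes directions in which the update vanishes but its curl does not. This cannot happen for a smooth positive multiple of a gradient.

## 4 Analytical Results

In Section 4.1, we determine which losses have vortices. In Section 4.2, we derive the consequences for training.

### 4.1 Existence of Vortices

**Proposition 1.** A $C^1$ subexponential dispersion loss without a 1-vortex is a multiple of $\mathcal V$.

*Proof.* See Appendix A.2. ∎

**Remark 2.** For $S=2$ and smooth $\ell(y)=g(y_1-y_2)$, the absence of vortices forces
$$
g''(0)\,g'(a-b)=g'(a)g''(b)-g'(b)g''(a).
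$$
This is the subtraction law satisfied by $t$, $\sin t$ and $\sinh t$. Convexity excludes the second solution, and the growth condition excludes the third. The proof uses an analogue of this law for every $S$, namely (8).

Losses with bounded gradients lie at the opposite extreme from the variance.

**Proposition 2.** A $C^1$ Lipschitz dispersion loss has a $k$-vortex for every $k$.

*Proof.* See Appendix A.3. ∎

### 4.2 Dynamics in Gaussian Models

**Definition 3.** A *Gaussian model* has latent variable $z=(\theta,\zeta)\in\mathbb R^d\times\mathbb R$, a standard normal prior, a smooth bounded log-likelihood, and the variational family
$$
q_\phi=\mathcal N(\phi,\sigma^2I_d)\otimes\mathcal N(0,1),\qquad\phi\in\mathbb R^d,
$$
with fixed $\sigma\in(0,1]$. A vector field $F$ on $\mathbb R^d$ is *$\ell$-realisable* if, for every closed ball $K$ and $\varepsilon>0$, there are a Gaussian model with smooth $G_\ell$ and a constant $c>0$ such that $\|F+cG_\ell\|_{C^1(K)}<\varepsilon$.

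The constant $c$ only changes the unit of time. The Fisher matrix of the family is $\sigma^{-2}I_d$, so everything below also applies to natural gradient training.

Sampling from $q_\phi$ adds noise to the log-ratios. To account for it, let $\chi$ have $S$ independent $\mathrm{Gamma}(d/2,1)$ coordinates, and set
$$
\bar\ell(y)=\mathbb E\,\ell(y-\chi)-\mathbb E\,\ell(-\chi).
$$

**Proposition 3.** Let $\ell$ be a subexponential dispersion loss. If $\bar\ell$ has a $k$-vortex, then
$$
\nabla H_0+\sum_{i=1}^kH_i\nabla H_{k+i}\tag{4}
$$
is $\ell$-realisable for all $H_0,\dots,H_{2k}\in C^\infty(\mathbb R^d)$.

*Proof.* See Appendix A.4. ∎

We can now state the main result. For $R>0$, we give the half-hyperplane $\Sigma=\{\phi_1>0,\ \phi_2=0\}$ the coordinates $\psi=(\phi_1-R,\phi_3,\dots,\phi_d)$.

**Theorem 1.** Let $S\ge2$, and let $\ell$ be a subexponential dispersion loss that is not a multiple of $\mathcal V$.

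1. Every smooth vector field on $\mathbb R^2$ is $\ell$-realisable.
2. Let $d\ge2$, let $\Psi$ be a smooth orientation-preserving diffeomorphism of $\mathbb R^{d-1}$, let $K\subset\mathbb R^{d-1}$ be a closed ball, and let $\varepsilon>0$. For some $R$ and some Gaussian model, the first-return map of the training flow to $\Sigma$ is defined on $K$ and is within $\varepsilon$ of $\Psi$ in $C^1(K)$.
3. If $\ell$ is Lipschitz, every smooth vector field on $\mathbb R^d$ is $\ell$-realisable, for every $d$.

*Proof.* See Appendix A.5. ∎

**Corollary 1.** Let $\ell$ be as in Theorem 1.

1. There is a Gaussian model with $d=2$ whose training flow has an attracting limit cycle. This model has an open set of initialisations and a constant $C$ with the following property. For deterministic step sizes $\gamma_n>0$ with $\sum_n\gamma_n=\infty$, the iterates $\phi^{(n+1)}=\phi^{(n)}-\gamma_n\widehat g_\ell(\phi^{(n)})$ stay bounded and fail to converge with probability at least $1-C\sum_n\gamma_n^2$.
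2. There is a Gaussian model with $d=3$ whose return map has a compact invariant set on which it is conjugate to the full shift on two symbols.

*Proof.* See Appendix A.6. ∎

Together with (1), this characterises VarGrad. Up to scale, the variance is the only subexponential dispersion loss whose training flow never cycles on a Gaussian model.

## 5 Related Work

The log-variance loss was studied on path space by Nüsken and Richter (2020) and in VI by Richter et al. (2020). Malkin et al. (2023) proved the corresponding gradient identity for trajectory balance.

The closest works change the regression loss. Hu et al. (2024) match losses of individual log-ratios with $f$-divergences between unnormalised flows. Fawkes and Hartford (2026) develop such a correspondence and propose DevGrad losses, which generalise VarGrad by fitting the normalising constant within each batch. Schopmans et al. (2026) use log-dispersion objectives as off-policy regularisers. Our result concerns on-policy training with a finite batch. It covers the batch-normalised loss $\min_c\sum_sg(y_s-c)$ whenever $g$ is convex, coercive and subexponential. We know of no earlier result that characterises the batch losses excluding cycles, or that describes the dynamics of the others.

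In reinforcement learning, Davis and Recht (2025) show that several batch-normalised updates do ascend an objective when rewards are binary. Gao et al. (2026) find a rotational component when rewards depend on the other members of the batch. In our setting each log-ratio depends on one sample, and the rotation comes from the loss.

Smale (1976) proved universality for competitive systems, and Andrade et al. (2021) did so for learning in matrix games. Several of our tools are classical. Definition 2 is the nondegeneracy condition in the Frobenius and Pfaff–Darboux theory of one-forms (Bryant et al., 1991). Obtaining an integrating factor from a symmetry, here the shift, is an idea of Lie (Olver, 1986). Generating diffeomorphisms with brackets comes from geometric control (Agrachev and Caponigro, 2009).

## 6 Examples

We examine the hypotheses of Theorem 1 through exact calculations.

**Exponential growth.** For $0<\lambda<1$, let
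$$
\ell(y)=\frac{1}{2\lambda^2S(S-1)}\sum_{r\ne s}\big(\cosh\lambda(y_r-y_s)-1\big),\qquad M_\pm=\mathbb E_{q_\phi}e^{\pm\lambda f_\phi}.
$$
Both moments are finite in Gaussian models, and $\nabla M_\pm=(1\pm\lambda)\,\mathbb E[e^{\pm\lambda f_\phi}\nabla\log q_\phi]$. Hence
$$
G_\ell=\frac{M_+M_-}{2\lambda}\,\nabla\left[\frac{\log M_+}{1+\lambda}-\frac{\log M_-}{1-\lambda}\right].
$$
This flow has no cycles, so the theorem fails if any positive exponential growth rate is allowed.

**Non-convex losses.** For $S\ge4$, average $(y_1-y_2)^2(y_3-y_4)^2$ over permutations. The expectation of this loss under a reference $r$ is $16\mathcal L_r^2$, so $G_\ell=32\,\mathcal L_{q_\phi}\nabla\mathrm{KL}$. Again there are no cycles.

**Infinite batches.** The population standard deviation $\sqrt{2\mathcal L_r}$ gives the update $\nabla\mathrm{KL}/\sqrt{2\mathcal L_{q_\phi}}$, which decreases the KL divergence. Its empirical version is Lipschitz, and so realises every vector field at every finite $S$.

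**Polynomial losses.** If $\ell$ is a polynomial of degree $D$, the kernel $w_\mu$ has rank at most $D$. By (2), so does the curl of every realisable field. Part 3 of Theorem 1 therefore does not extend to these losses.

**Well-specified families.** Suppose the posterior is $q_{\phi^*}$, and let $y$ be the vector of log-ratios. Then $(\phi-\phi^*)\cdot\widehat g_\ell=y\cdot\nabla\ell(y)\ge\ell(y)\ge0$, so the flow decreases $|\phi-\phi^*|$. Misspecification is thus essential.

## 7 Conclusions

We have shown that the variance in VarGrad cannot be replaced by another convex subexponential dispersion loss without admitting cycles and chaos. The result is a worst-case statement. Our posteriors are built for the loss, the variational covariance is fixed and small, and we give no bound on the time scale of the motion. It remains open how large the effect is in standard models, and whether universality persists when the covariance is learned.

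# Supplementary Material

## A Proofs of the Results

### A.1 Elementary Properties of Dispersion Losses

Write $h(t)=\ell(te_1)$ and $\operatorname{osc}y=\max_sy_s-\min_sy_s$.

**Lemma 1.** Let $\ell$ be a dispersion loss.

(a) We have $\ell\ge0$. The function $h$ is nondecreasing on $[0,\infty)$, there is $c>0$ with $h(t)\ge ct$ for large $t$, and
$$
h\big(\operatorname{osc}y/(S-1)\big)\le\ell(y)\le h(S\operatorname{osc}y).
$$

(b) If $\ell$ is $C^1$, then $\sum_s\partial_s\ell=0$, and $y_r\ge y_s$ implies $\partial_r\ell(y)\ge\partial_s\ell(y)$. If $y_1$ is a largest coordinate, then $|\partial_s\ell(y)|\le(S-1)\partial_1\ell(y)$ for all $s$.

(c) If $\ell$ is $C^1$, $|y_2|,\dots,|y_S|\le M$ and $a\ge2S^2M$, then
$$
h(a-S^2M)\le\ell(a,y_2,\dots,y_S)\le h(a+S^2M).
$$

*Proof.* (a) Averaging $y$ over all permutations gives a constant vector, so $\ell\ge0$ by convexity. Thus the convex function $h$ is minimal at $0$. Averaging over the permutations that fix a largest coordinate gives the lower bound. For the upper bound, shift so that $\min_s y_s=0$ and write $y=S^{-1}\sum_sSy_se_s$. The upper bound shows that $h$ is positive somewhere on $(0,\infty)$, so it grows at least linearly.

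(b) The sum vanishes by shift invariance. The ordering follows from symmetry and the monotonicity of $\nabla\ell$ between $y$ and its transposition. If $y_1$ is largest, then $\partial_1\ell\ge\partial_s\ell=-\sum_{r\ne s}\partial_r\ell\ge-(S-1)\partial_1\ell$.

(c) Consider the paths $t\mapsto(a\pm tS^2M,(1-t)y_2,\dots,(1-t)y_S)$ for $t\in[0,1]$. The first coordinate stays largest. By (b), $\ell$ is nondecreasing along the path with the plus sign and nonincreasing along the other. ∎

We also use three simple facts. First, convexity gives $|\nabla\ell(y)|\le\sup_{|v|\le1}\ell(y+v)$, so subexponential losses have subexponential gradients. Second, by symmetry and shift invariance, a dispersion loss that is a polynomial of degree at most two is a multiple of $\mathcal V$. Third, every symmetric function $g$ of $m$ variables satisfies the polarisation identity
$$
g(y_1,\dots,y_m)=\frac1{m!}\sum_{\emptyset\ne I\subset\{1,\dots,m\}}(-1)^{m-|I|}|I|^m\int g\,d\mu_I^{\otimes m},\tag{5}
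$$
where $\mu_I$ is the empirical law of $(y_i)_{i\in I}$.

To verify Remark 1, take $q=\mathcal N(0,1)$ and the posterior $\mathcal N(0,(1+2\kappa)^{-1})$. Then $f=\kappa z^2+\text{const}$, so $\mathbb P(\operatorname{osc}y\ge t)\ge c\,e^{-t/\kappa}$. If $\mathbb E\ell<\infty$, Lemma 1(a) and Markov's inequality give $h(t/(S-1))\le C_\kappa e^{t/\kappa}$. This holds for every $\kappa>0$, so the upper bound in Lemma 1(a) shows that $\ell$ is subexponential.

Let $\mathcal E$ be a standard exponential variable. For continuous subexponential $g$, we have $\mathbb E g(a-\mathcal E)=\int_{-\infty}^ae^{t-a}g(t)\,dt$, and hence
$$
(1+\partial_a)\,\mathbb E\,g(a-\mathcal E)=g(a).\tag{6}
$$

**Lemma 2.** If $\ell$ is a subexponential dispersion loss, then $\bar\ell$ is a $C^1$ subexponential dispersion loss, and $\nabla\bar\ell(y)=\mathbb E\nabla\ell(y-\chi)$. It is Lipschitz if $\ell$ is. It is a multiple of $\mathcal V$ only if $\ell$ is.

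*Proof.* Averaging preserves convexity, both invariances and Lipschitz bounds. It preserves subexponential growth because $\chi$ has exponential moments. Jensen's inequality gives $\mathbb E\ell(y-\chi)\ge\ell(y)$, so $\bar\ell$ is non-constant. Since $\chi$ has a density, dominated convergence gives the gradient formula, and a differentiable convex function is $C^1$.

Suppose that $\bar\ell$ is quadratic. Then so is $\mathbb E\ell(y-\chi-\tilde\chi)$, where $\tilde\chi$ is an independent copy of $\chi$. Each coordinate of $\chi+\tilde\chi$ is distributed as a sum of $d$ independent exponentials. By (6), applying $\prod_s(1+\partial_s)^d$ recovers $\ell$, which is therefore quadratic. ∎

### A.2 Proof of Proposition 1

We may assume that $\ell$ is smooth. Indeed, let $\xi$ have independent coordinates with density $\rho\in C_c^\infty$. Then $\mathbb E\ell(y+\xi)-\mathbb E\ell(\xi)$ is a smooth subexponential dispersion loss. A vortex $(\mu,\nu_j)$ of this loss would give a vortex $(\mu*\rho,\nu_j*\rho)$ of $\ell$. If all these mollifications are multiples of $\mathcal V$, then so is their pointwise limit $\ell$.

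Let $\Delta$ be the Laplacian, and define the nonnegative quantities
$$
n_\mu(a)=\mathbb E\,\Delta\ell(a,Y_2,\dots,Y_S),\qquad N_\mu=\int n_\mu\,d\mu .
$$
We omit the subscript $\mu$ when it is fixed.

**Step 1: a subtraction law.** From $\sum_s\partial_s\ell=0$ we get $\int u\,d\mu=0$ and $\int w(a,b)\,\mu(db)=u(a)$. Take $\nu_0,\nu_1,\nu_2$ to be $\delta_a-\mu$, $\delta_b-\mu$ and $\delta_c-\mu$. Then $u(\nu_0)=u(a)$ and $w(\nu_1,\nu_2)=w(b,c)-u(b)+u(c)$, and similarly for the cyclic permutations. The Pfaffian of (3) vanishes by hypothesis. The terms quadratic in $u$ cancel, leaving
$$
u(a)w(b,c)+u(b)w(c,a)+u(c)w(a,b)=0.\tag{7}
$$

We differentiate in $c$ and integrate against $\mu(dc)$. Symmetry gives $\int u'\,d\mu=N/S$. Since $\sum_s\partial_{1s}\ell=0$, we also have
$$
\int\partial_cw(b,c)\,\mu(dc)=-\frac1S\,\mathbb E\big[\partial_{11}\ell+(S-1)\partial_{22}\ell\big](b,Y_2,\dots,Y_S)=-\frac{n(b)}S .
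$$
Thus, for all $\mu$, $a$ and $b$,
$$
N\,w(a,b)=u(a)\,n(b)-u(b)\,n(a).\tag{8}
$$

**Step 2: $n\le(S-1)N$.** Suppose first that $u(b)\le0$. Choose $M>0$ so that $[-M,M]$ contains $b$ and the support of $\mu$. For $a\ge M$, equation (8) and Lemma 1(b) give
$$
u(a)\,n(b)\le N\,w(a,b)\le(S-1)N\,\mathbb E\,\partial_1\ell(a,b,Y_3,\dots,Y_S).
$$
Integrate over $a\in[M,A]$ and apply Lemma 1(c). For large $A$, and a constant $C$ independent of $A$,
$$
n(b)\big(h(A-S^2M)-C\big)\le(S-1)N\,h(A+S^2M).
$$
The function $h$ tends to infinity. Moreover, $\liminf_{A\to\infty}h(A+S^2M)/h(A-S^2M)=1$, since otherwise $h$ would grow exponentially. Hence $n(b)\le(S-1)N$.

If $u(b)>0$, apply this argument to $y\mapsto\ell(-y)$, the reflection of $\mu$, and the point $-b$.

**Step 3: $u_\mu(a)\to\infty$ as $a\to\infty$.** Since $\ell$ is convex and not affine, $\Delta\ell(y)>0$ for some $y$. The empirical law $\pi$ of this $y$ has $N_\pi>0$. Let $\pi_T$ be its translate by $T$, and set $\mu=(1-t)\pi+t\pi_T$ for $t\in[0,1]$. Keeping only the batches drawn from a single component gives
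$$
N_\mu\ge\big((1-t)^S+t^S\big)N_\pi\ge2^{1-S}N_\pi.\tag{9}
$$

The derivatives of $\int g\,d\mu$ in $t$ and $T$ are the linear functionals
$$
\alpha(g)=\int g\,d(\pi_T-\pi),\qquad\beta(g)=t\int g'\,d\pi_T .
$$
We have $\partial_T\alpha=\partial_t\beta$, $\partial_tN=S\alpha(n)$ and $\partial_TN=S\beta(n)$. Differentiating the product measure that defines $u$ gives
$$
\partial_T[\alpha(u)]-\partial_t[\beta(u)]=S\,(\alpha\otimes\beta)(w).
$$
Therefore, by (8),
$$
\partial_T\frac{\alpha(u)}N-\partial_t\frac{\beta(u)}N
=\frac S{N^2}\Big[N(\alpha\otimes\beta)(w)-\alpha(u)\beta(n)+\beta(u)\alpha(n)\Big]=0 .
$$
The ratio $\beta(u)/N$ equals $0$ at $t=0$ and $1/S$ at $t=1$. Since $\alpha=0$ at $T=0$, it follows that
$$
\int_0^1\frac{\alpha(u)}N\,dt=\frac TS .
$$

If $\nabla\ell$ were bounded, (9) would bound the left side uniformly in $T$. So $\ell$ is not Lipschitz. A nonnegative convex function of at most linear growth is Lipschitz, so Lemma 1(a) forces the nondecreasing ratio $h(t)/t$ to tend to infinity. By the same lemma, the convex function $a\mapsto\mathbb E\ell(a,Y_2,\dots,Y_S)$ is superlinear for every $\mu$. Its derivative $u_\mu(a)$ therefore tends to infinity.

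**Step 4: the Laplacian is constant.** Differentiating (8) in $b$ gives
$$
u(a)\,n'(b)=N\,\partial_bw(a,b)+u'(b)\,n(a).
$$
Each entry of a positive semidefinite matrix is bounded in absolute value by its trace, so $\int|\partial_bw(a,b)|\,\mu(db)\le2n(a)$. Also, $u'\ge0$ and $\int u'\,d\mu=N/S$. By Step 2,
$$
|u(a)|\int|n'|\,d\mu\le3N\,n(a)\le3(S-1)N^2 .
$$
Step 3 now gives $\int|n_\mu'|\,d\mu=0$ for every $\mu$. Applying this to $(1-\epsilon)\mu+\epsilon\delta_b$ and letting $\epsilon\to0$ shows that $n_\mu'(b)=0$ for all $\mu$ and $b$.

By (5), $\partial_1\Delta\ell=0$, and by symmetry $\Delta\ell$ is constant. Every second derivative of $\ell$ is then harmonic and bounded, hence constant by Liouville's theorem. Thus $\ell$ is quadratic, and so is a multiple of $\mathcal V$. ∎

### A.3 Proof of Proposition 2

By Lemma 1, there are $c,L>0$ such that every increasing vector $y$ with $\operatorname{osc}y\ge L$ satisfies
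$$
c\operatorname{osc}y\le\ell(y)\le\sum_s(y_s-y_1)\,\partial_s\ell(y)\le S\,(\operatorname{osc}y)\,\partial_S\ell(y).
$$
Since $\partial_1\ell(y)\le0$, some gap $\partial_{r+1}\ell(y)-\partial_r\ell(y)$ is at least $c_0=c/S^2$.

Fix an even integer $m$ and $\epsilon>0$. Colour each $S$-element subset of $L\mathbb N$, listed in increasing order, by such an index $r$ and by the size of that gap to accuracy $\epsilon$. There are finitely many colours because $\ell$ is Lipschitz. Ramsey's theorem gives a monochromatic set with $m+S-2$ elements.

Use its lowest $r-1$ and highest $S-r-1$ elements as $y_3,\dots,y_S$, and call the remaining ones $b_1<\dots<b_m$. For some $g\ge c_0$ and all $i,j$,
$$
\big|(\partial_1-\partial_2)\ell(b_i,b_j,y_3,\dots,y_S)-g\,\operatorname{sign}(i-j)\big|\le\epsilon .
$$
The matrix $(\operatorname{sign}(i-j))$ of even order is invertible. Indeed, subtracting consecutive rows shows that a null vector satisfies $v_{i+1}=-v_i$, and the first row then gives $v_2=0$. For small $\epsilon$, the kernel $(\partial_1-\partial_2)\ell(\cdot,\cdot,y_3,\dots,y_S)$ therefore has rank at least $m$.

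By (5), this kernel is a linear combination of at most $2^{S-2}$ kernels $w_\mu$. For $S=2$ it is simply $2w_\mu$. One of these kernels has rank at least $m2^{2-S}$.

Restricting $w_\mu$ to measures of zero mass in $\ker u_\mu$ imposes two linear constraints, and so lowers its rank by at most four. For large $m$, we can thus choose $\nu_1,\dots,\nu_{2k}$ in this subspace with $(w_\mu(\nu_i,\nu_j))$ invertible. Finally, $u_\mu$ has $\mu$-mean zero and is positive for large arguments by Lemma 1(a). So $\nu_0=\delta_a-\mu$, with $a$ large, completes a $k$-vortex. ∎

### A.4 Proof of Proposition 3

The class of fields (4) is closed under negation, so it suffices to approximate (4) by positive multiples of $G_\ell$. Fix a closed ball $K$. After a cutoff away from $K$, we may assume that all $H_j$ have compact support. In this proof, $u$ and $w$ are the kernels of $\bar\ell$.

**Step 1: preparing the vortex.** Since $\nabla\bar\ell$ is continuous, the matrix (3) stays invertible when we slightly mollify the measures and mix $\mu$ with a small multiple of a bump function. We may therefore assume that $\mu$ has a $C_c^\infty$ density that is positive exactly on an interval $(-M,M)$, and that $\nu_j\in C_c^\infty((-M,M))$.

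Let $J$ be the $2k\times2k$ matrix with $J_{k+i,i}=1$ for $1\le i\le k$ and all other entries zero. By the normal form of a nondegenerate antisymmetric matrix, a change of basis gives
$$
u_\mu(\nu_0)=1,\qquad u_\mu(\nu_j)=0,\qquad S\,w_\mu(\nu_j,\nu_i)=J_{ji}-J_{ij}\qquad(i,j\ge1).
$$

Set $\hat\nu_j=\nu_j-\nu_j'$, where the prime denotes the derivative of the density. These functions have integral zero. By (6) and integration by parts,
$$
\int\mathbb E\,g(a-\mathcal E)\,\hat\nu_j(a)\,da=\int g(a)\,\nu_j(a)\,da .\tag{10}
$$

With $P(a,b)=\mathbb E\bar\ell(a,b,Y_3,\dots,Y_S)$, define, for $i,j\ge1$,
$$
B_{ji}=\frac d{d\epsilon}u_{\mu+\epsilon\hat\nu_i}(\nu_j)\Big|_{\epsilon=0}
=(S-1)\iint\Big[\partial_1P(a,b)\,\nu_j(a)\nu_i(b)+P(a,b)\,\nu_j'(a)\nu_i'(b)\Big]da\,db .
$$
The second term was integrated by parts in $a$, and is symmetric in $i,j$. Hence $B_{ji}-B_{ij}=S\,w_\mu(\nu_j,\nu_i)$, so $B-J$ is symmetric. Set
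$$
W=H_0-\tfrac12\sum_{i,j\ge1}(B-J)_{ji}H_iH_j .
$$

**Step 2: the model.** For small $\delta>0$ and every $\theta\in\mathbb R^d$,
$$
\mu_\theta=\mu+\delta\sum_{j=1}^{2k}H_j(\theta)\,\hat\nu_j+\delta^2W(\theta)\,\hat\nu_0
$$
is a probability density that is positive exactly on $(-M,M)$. Its quantile function $Q_\theta$ is bounded. By the implicit function theorem, it is jointly smooth on $\mathbb R^d\times(0,1)$.

Let $V$ be a smooth function that vanishes near $K$ and equals $|\theta|^2/2$ outside a larger ball. With $\Phi$ the standard normal distribution function, define
$$
A(\theta,\zeta)=V(\theta)+Q_\theta(\Phi(\zeta)),\qquad \log p(x\mid z)=\tfrac12|\theta|^2-A(\theta,\zeta)+\text{const}.
$$
This log-likelihood is smooth and bounded. For $\zeta\sim\mathcal N(0,1)$, the variable $A(\theta,\zeta)$ has density $m(\theta,t)=\mu_\theta(t-V(\theta))$.

**Step 3: the limit $\sigma\to0$.** Write $\theta=\phi+\sigma\eta$ with $\eta$ standard normal. The score is $\eta/\sigma$, and
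$$
f_\phi(z)=A(\theta,\zeta)-|\eta|^2/2+\text{const}.
$$
Put $\chi_s=|\eta^{(s)}|^2/2\sim\mathrm{Gamma}(d/2,1)$. By symmetry of $\ell$,
$$
\sigma G_\ell(\phi)=\Gamma(\sigma,\phi):=S\int_{\mathbb R^S}\mathbb E\Big[\partial_1\ell(t-\chi)\,\eta^{(1)}\prod_{s=1}^Sm(\phi+\sigma\eta^{(s)},t_s)\Big]dt .
$$

For $(\sigma,\phi)$ in a bounded set, the integrand vanishes unless $|t|\le C(1+\sum_s|\eta^{(s)}|^2)$. All derivatives of the product in $(\sigma,\phi)$ are bounded by polynomials in the $|\eta^{(s)}|$. Since $\nabla\ell$ is subexponential, dominated convergence shows that $\Gamma$ is smooth on $\mathbb R\times\mathbb R^d$.

The symmetry $\eta^{(1)}\mapsto-\eta^{(1)}$ gives $\Gamma(0,\phi)=0$. Hence $G_\ell\to G^0:=\partial_\sigma\Gamma(0,\cdot)$ in $C^1(K)$ as $\sigma\to0$. By the same symmetry, only the derivative of the factor $s=1$ contributes to $G^0$. Moreover,
$$
\mathbb E\big[\eta^{(1)}\eta^{(1)\top}\mid\chi_1\big]=\frac{2\chi_1}d\,I_d,\qquad 
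\mathbb E\Big[\frac{2\chi_1}d\,g(\chi_1)\Big]=\mathbb E\,g(\chi_1+\mathcal E),
$$
with $\mathcal E$ independent of $\chi_1$. The second identity holds because both sides integrate $g$ against the $\mathrm{Gamma}(d/2+1,1)$ law. Near $K$, where $V=0$, we obtain
$$
G^0(\phi)=S\int\mathbb E\,u_{\mu_\phi}(a-\mathcal E)\,\nabla_\phi\mu_\phi(a)\,da .
$$

**Step 4: the limit $\delta\to0$.** By (10),
$$
\frac{G^0(\phi)}S=\delta\sum_{j\ge1}u_{\mu_\phi}(\nu_j)\nabla H_j+\delta^2u_{\mu_\phi}(\nu_0)\nabla W .
$$
The right side is a polynomial in $\delta$ whose coefficients are smooth in $\phi$. By Step 1, in $C^1(K)$,
$$
\frac{G^0}{S\delta^2}=\sum_{i,j\ge1}B_{ji}H_i\nabla H_j+\nabla W+O(\delta)
=\nabla H_0+\sum_{i=1}^kH_i\nabla H_{k+i}+O(\delta).
$$
Choosing first $\delta$ and then $\sigma$ small completes the proof. ∎

### A.5 Proof of Theorem 1

By Lemma 2 and Proposition 1, $\bar\ell$ has a 1-vortex. By Proposition 3, every field $\nabla H_0+H_1\nabla H_2$ is realisable.

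For part 1, given $F=(F_1,F_2)$, take
$$
H_0=\int_0^{\phi_1}F_1(t,\phi_2)\,dt,\qquad H_1=F_2-\partial_2H_0,\qquad H_2=\phi_2 .
$$

For part 3, Lemma 2 and Proposition 2 give a $d$-vortex of $\bar\ell$. Every field can be written as $F=\sum_{i=1}^dF_i\nabla\phi_i$, so Proposition 3 applies.

For part 2 we need one more lemma. We write $e^X$ for the time-one map of a vector field $X$.

**Lemma 3.** Every smooth orientation-preserving diffeomorphism $\Psi$ of $\mathbb R^m$ is, on each closed ball $K$, a $C^1$ limit of compositions $e^{\nabla W_n}\circ\dots\circ e^{\nabla W_1}$ with $W_j\in C_c^\infty(\mathbb R^m)$.

*Proof.* The map $\Psi$ is smoothly isotopic to the identity (Milnor, 1965, §6). It is therefore the time-one map of a smooth time-dependent field $X_t$.

Let $a_i(\psi)=\psi_i^2/2$, and choose $b_i$, smooth in $(t,\psi)$, with $\partial_ib_i=X_{t,i}$. With the convention $[Y,Z]=(DZ)Y-(DY)Z$,
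$$
\frac12\sum_i\Big(\nabla(\nabla a_i\cdot\nabla b_i)+[\nabla b_i,\nabla a_i]\Big)=\sum_i\nabla^2a_i\,\nabla b_i=X_t .\tag{11}
$$
Multiply $a_i$ and $b_i$ by a cutoff equal to one near all trajectories starting in $K$, and redefine $X_t$ by the left side of (11). This does not change the time-one map near $K$.

Taylor expansion gives
$$
e^{-\epsilon Z}\circ e^{-\epsilon Y}\circ e^{\epsilon Z}\circ e^{\epsilon Y}=\mathrm{id}+\epsilon^2[Y,Z]+O(\epsilon^3)
$$
in $C^1$. By (11), some composition of $4m+1$ gradient flows equals $\mathrm{id}+\epsilon^2X_t+O(\epsilon^3)$ in $C^1$, uniformly in $t\in[0,1]$.

Take $\epsilon^2=1/n$ and compose these maps for $t=0,1/n,\dots,(n-1)/n$. The iterates and their Jacobians follow Euler's scheme for $X_t$ and its variational equation, with errors $O(n^{-3/2})$ per step. The discrete Gronwall inequality gives convergence to $\Psi$ in $C^1(K)$. ∎

Apply Lemma 3 with $m=d-1$ and accuracy $\varepsilon/3$. Let $\kappa_1,\dots,\kappa_n$ be smooth nonnegative functions of unit integral, whose supports are disjoint and arranged in increasing order in $(0,2\pi)$. Set $U(\alpha,\psi)=\sum_j\kappa_j(\alpha)W_j(\psi)$. The solution map of $d\psi/d\alpha=\nabla_\psi U$ over $[0,2\pi]$ is the composition given by the lemma.

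Introduce the cylindrical coordinates
$$
\phi=\big((R+\psi_1)\cos\alpha,\ (R+\psi_1)\sin\alpha,\ \psi_2,\dots,\psi_{d-1}\big).
$$
For large $R$, the function $U$ vanishes near the axis and is smooth in $\phi$. The field
$$
F=(-\phi_2,\phi_1,0,\dots,0)+\nabla U=\nabla(U-\phi_1\phi_2)+2\phi_1\nabla\phi_2
$$
is realisable, and its flow is
$$
\dot\psi=\nabla_\psi U,\qquad\dot\alpha=1+(R+\psi_1)^{-2}\,\partial_\alpha U .
$$

As $R\to\infty$, the angular velocity tends to $1$ in $C^1$. Fix $R$ so large that $\dot\alpha>1/2$ and the return map is within $\varepsilon/3$ of the composition in $C^1(K)$. The trajectories from $K$ up to their first return form a compact set, and they cross $\Sigma$ transversally. The return map therefore depends continuously, in $C^1$, on the field near this set. A sufficiently accurate realisation of $F$ proves part 2. ∎

### A.6 Proof of Corollary 1

For part 1, apply Theorem 1(1) to
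$$
F(\phi)=(-\phi_2,\phi_1)+(1-|\phi|^2)\,\phi .
$$
The unit circle is a hyperbolic attracting periodic orbit, so it persists under small $C^1$ perturbations.

Write $\varrho=\big||\phi|-1\big|$ and $\mathcal A=\{\varrho\le1/2\}$. For an accurate realisation, $G_\ell$ has no zero on $\mathcal A$, and the radial component of $-G_\ell$ has the sign of $1-|\phi|$ wherever $1/4\le\varrho\le1/2$.

Let $\Lambda$ be a smooth nondecreasing function of $\varrho$ that equals $0$ for $\varrho\le1/4$ and $1$ for $\varrho\ge1/2$. As a function of $\phi$, it has bounded Hessian and satisfies $\nabla\Lambda\cdot G_\ell\ge0$. By subexponential growth, $\mathbb E|\widehat g_\ell|^2$ is bounded on $\mathcal A$.

Start with $\varrho<1/4$, and let $\tau$ be the exit time from $\mathcal A$. Taylor's theorem gives $\mathbb E\Lambda(\phi^{(n\wedge\tau)})\le C\sum_j\gamma_j^2$, and hence
$$
\mathbb P(\tau<\infty)\le C\sum_j\gamma_j^2 .
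$$
We may assume that this sum is finite. The stopped martingale $\sum_{j<n\wedge\tau}\gamma_j\big(\widehat g_\ell-G_\ell\big)(\phi^{(j)})$ is then bounded in $L^2$, so it converges almost surely. On $\{\tau=\infty\}$, convergence of the iterates would thus imply convergence of $\sum_j\gamma_jG_\ell(\phi^{(j)})$. This is impossible, because $G_\ell$ is continuous and nonzero on $\mathcal A$ while $\sum_j\gamma_j=\infty$.

For part 2, we use the structural stability of the horseshoe (Smale, 1967). It provides an orientation-preserving diffeomorphism $\Psi$ of the plane and a closed disc $K$ such that every map sufficiently close to $\Psi$ in $C^1(K)$ has a compact invariant set on which it is conjugate to the full two-shift. Theorem 1(2) with $d=3$ gives the claim. ∎
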